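\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Aav}{A_{\mathrm{av}}}
\newcommand{\muav}{\mu_{\mathrm{av}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\def\e{\varepsilon}

\title{\LARGE \bf Stability of Slow-Fast Asymptotically Linear Dynamics:\\ The Exact Exponent of the Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
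We ask how fast a periodic fast variation must be when the slow input may vary in bursts. The fast period is $\e$, and the total variation of the slow input on any interval of length $t$ is at most $\mu t+\alpha$. The dynamics are linear up to a sublinear term, which includes switched affine systems with a moving equilibrium. For every $\mu>0$ below the stability threshold $\muav$ of the averaged linear part, the burst size $\alpha^\star$ at which unbounded solutions appear satisfies $\ln(1/\e)/\alpha^\star\to\kappa$ as $\e\to0$. We give a formula for $\kappa$ that holds for every oscillation. For an open and dense set of oscillations, one value of $\e$ serves all burst sizes below the best rate certified by Lyapunov functions, while $\kappa>0$ between that rate and $\muav$. The two rates can be far apart, as a three-dimensional switched system shows.
\end{abstract}

\section{INTRODUCTION}
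Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=A(u(t),t/\e)\,x(t)+r(x(t),u(t),t/\e)
\end{equation}
with state $x\in\RR^n$, a slow input $u$, and a fast variation of period $\e$. The term $r$ grows sublinearly in $x$. It may be nonlinear, and it lets the equilibrium of the average system move with $u$. As in~\cite{gao}, slowness is a bound on total variation:
\begin{equation}\label{eq:tv}
\int_s^t\|du\|\le\mu(t-s)+\alpha,\qquad\forall\, t\ge s\ge0.
\end{equation}
We call $\mu$ the \emph{rate} and $\alpha$ the \emph{burst size}. For a switching signal with unit jumps, $1/\mu$ is the average dwell time and $\alpha$ is the chatter bound~\cite{hm}.

Tran, Liberzon, and Shim~\cite{tls} proved semi-global practical stability of a moving equilibrium for general nonlinear dynamics. They require $\mu$ to be below a bound obtained from a Lyapunov function, and $\e$ to be below some $\e^\star$. The bound on $\mu$ does not involve $\alpha$, whereas $\e^\star$ is chosen after $\alpha$. We ask what a larger burst costs in terms of $\e$. The closest earlier results are of three kinds:
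\begin{itemize}
\item For linear slow-fast systems, Liberzon and Shim~\cite{ls} give sufficient conditions for exponential stability when $\e$ is small enough;
\item Explicit sufficient bounds on the fast period are derived in~\cite{prs,fz,mc}. These works are not concerned with the class~\eqref{eq:tv};
\item Without fast variation, Wirth~\cite{wirth} proves a converse Lyapunov theorem under dwell-time and derivative constraints. Della Rossa and Tanwani~\cite{dt} characterize a jump-dependent stability notion for average dwell time by multiple Lyapunov functions.
\end{itemize}

This work determines the trade-off between $\e$ and $\alpha$ for system~\eqref{eq:sys} on the exponential scale. Theorem~\ref{th:exp} gives matching upper and lower bounds, for every oscillation and every positive rate below the threshold of the averaged linear part. Theorem~\ref{th:rate} locates the rate above which no single small $\e$ serves all burst sizes. For a generic oscillation, this is exactly the best Lyapunov rate. Thus a Lyapunov bound that is very conservative for the average system becomes sharp for the original one, however fast the oscillation is.

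Several ideas are borrowed. That a small perturbation can pass growth from one direction to another underlies Millionshchikov's rotation method~\cite{mill}. Interaction between the diagonal blocks of a switched system is studied in~\cite{cms}. Lemma~\ref{lem:seg} adapts the Berger--Wang formula~\cite{bw} and the device of joining products from an irreducible family by bounded words~\cite{feng}. The backlog in Section~\ref{sec:stab} comes from network calculus~\cite{cruz}.

\emph{Notations:} Vector and matrix norms $|\cdot|$ and $\|\cdot\|$ are Euclidean. We write $\int_s^t\|du\|$ for the total variation of a right-continuous $u$ on $[s,t]$, so a jump at $t$ counts and a jump at $s$ does not. The constant $C$ may change from line to line. It never depends on $u$, on time, on $\alpha$, or on $\e$, unless a subscript says so.

\section{MAIN RESULTS}
We work under three assumptions.

\begin{assumption}[System~\eqref{eq:sys}]\label{as:sys}
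The set $\Gamma\subset\RR^m$ is compact. The maps $A(u,\theta)$ and $r(x,u,\theta)$ are measurable and $1$-periodic in $\theta$. Uniformly in $\theta$, they are locally bounded and locally Lipschitz in $(x,u)\in\RR^n\times\Gamma$. Moreover, $\sup_{u,\theta}|r(x,u,\theta)|=o(|x|)$ as $|x|\to\infty$.
\end{assumption}

\begin{assumption}[Slow input]\label{as:slow}
The input belongs to the set $\cU(\mu,\alpha)$ of right-continuous functions $u:[0,\infty)\to\Gamma$ that satisfy~\eqref{eq:tv}.
\end{assumption}

\begin{assumption}[Average system]\label{as:av}
The matrix $\Aav(u):=\int_0^1A(u,\theta)d\theta$ is Hurwitz for every $u\in\Gamma$.
\end{assumption}

We call $H:=A-\Aav$ the \emph{oscillation}. The system is \emph{affine} if $r$ does not depend on $x$. Its average then has the moving equilibrium $\varphi(u):=-\Aav(u)^{-1}\int_0^1r(u,\theta)d\theta$, whose Lipschitz constant is denoted by $c_\varphi$. Our object of study is the \emph{critical burst size}
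\begin{multline*}
\alpha^\star(\mu,\e):=\inf\{\alpha\ge0:\text{system~\eqref{eq:sys} has an unbounded}\\ \text{solution for some }u\in\cU(\mu,\alpha)\},
\end{multline*}
with $\inf\emptyset=\infty$.

Let $\Phi^\e_u(t,s)$ and $\Phi^0_u(t,s)$ be the transition matrices of $\dot x=A(u(t),t/\e)x$ and $\dot x=\Aav(u(t))x$. Two rates are attached to the latter system. The first, $\muav$, is the supremum of those $\mu$ for which some $\lambda_0>0$ satisfies
\begin{equation}\label{eq:muav}
\sup_{t\ge0}e^{\lambda_0t}\|\Phi^0_u(t,0)\|<\infty,\quad\forall\alpha\ge0,\ \forall u\in\cU(\mu,\alpha).
\end{equation}
The second, the \emph{Lyapunov rate} $\mu_L$, is the supremum of $a/b$ over all $a,b>0$ for which some function $W(z,u)$, lying between two positive multiples of $|z|$, satisfies
\begin{equation}\label{eq:W}
\begin{aligned}
W(e^{t\Aav(u)}z,u)&\le e^{-at}W(z,u),\\
W(z,u')&\le e^{b|u'-u|}W(z,u)
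\end{aligned}
\end{equation}
for all $z\in\RR^n$, $u,u'\in\Gamma$, and $t\ge0$. Clearly $\mu_L\le\muav$, and the solutions of the frozen Lyapunov equations show that $\mu_L>0$. For an affine system, the function $\sqrt V$ of~\cite{tls} satisfies~\eqref{eq:W}, so the bound $c_1c_3/(c_2c_4)$ obtained there is at most $\mu_L$.

The exponent has two ingredients. The first depends on the average system alone. Let $\cA$ be the complex algebra generated by $I$ and the matrices $\Aav(u)$. In a suitable basis of $\CC^n$, it is block upper triangular with irreducible diagonal blocks. Let $\pi_1,\dots,\pi_p$ be these blocks, viewed as maps on $\cA$, with equivalent blocks listed once. The density theorem~\cite[Theorem~3.2.2]{etingof}, valid for any unital complex matrix algebra, states that
\begin{equation}\label{eq:dens}
(\pi_1,\dots,\pi_p):\cA\to\textstyle\prod_i\CC^{n_i\times n_i}\quad\text{is onto},
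\end{equation}
where $n_i$ is the size of block $i$.

\begin{definition}[Weights]
For $b\ge0$, let
$$
\Lambda_i(b):=\limsup_{t\to\infty}\frac1t\sup_u\Big(\ln\|\pi_i(\Phi^0_u(t,0))\|-b\int_0^t\|du\|\Big),
$$
where $u$ ranges over all piecewise constant inputs. The set of \emph{weights} of block $i$ is $\cI_i(\mu):=\{b>0:\Lambda_i(b)+b\mu<0\}$.
\end{definition}

For $0<\mu<\muav$, Lemma~\ref{lem:seg} shows that $\cI_i(\mu)$ is a nonempty bounded interval $(b_i^-,b_i^+)$. The widest gap between two of these intervals is
$$
\gamma(\mu):=\max\{0,\ \max_ib_i^--\min_jb_j^+\}.
$$

The second ingredient measures how strongly the oscillation couples the blocks. For $\zeta\in\CC$, let $Z_\zeta(u,\theta)$ solve $\partial_\theta Z=\zeta A(u,\theta)Z$ with $Z_\zeta(u,0)=I$. For small $\zeta$, define the Floquet data
\begin{align*}
A_\zeta(u)&:=\zeta^{-1}\log Z_\zeta(u,1),\\
P_\zeta(u,\theta)&:=Z_\zeta(u,\theta)e^{-\theta\zeta A_\zeta(u)},\\
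J_\zeta(u',u,\theta)&:=P_\zeta(u',\theta)^{-1}P_\zeta(u,\theta).
\end{align*}
They are $1$-periodic in $\theta$ and holomorphic in $\zeta$ on a common disc, with $A_0=\Aav$ and $P_0=J_0=I$. Let $\cO$ be the algebra generated by $I$ and all the functions $\zeta\mapsto A_\zeta(u)$ and $\zeta\mapsto J_\zeta(u',u,\theta)$, with holomorphic germs at $0$ as coefficients. Evaluation at $0$ maps $\cO$ onto $\cA$.

By~\eqref{eq:dens}, we can fix $X\in\cO$ with $\pi_i(X(0))=iI$ for $i=1,\dots,p$. Any such $X$ will do. Let $\Pi_i(\zeta)$ be the spectral projection of $X(\zeta)$ for the eigenvalues near the integer $i$.

\begin{definition}[Coupling order and exponent]
For a word $\omega=(i_1,\dots,i_N)$ in the letters $1,\dots,p$, let $k(\omega)\in\{0,1,\dots,\infty\}$ be the least order of vanishing at $\zeta=0$ of
\begin{equation}\label{eq:k}
\tr(X_N\Pi_{i_N}\cdots X_1\Pi_{i_1}),\qquad X_1,\dots,X_N\in\cO.
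\end{equation}
For $0<\mu<\muav$, define
\begin{equation}\label{eq:kappa}
\kappa(\mu):=\sup\frac{\sum_{a=1}^N(b^-_{i_a}-b^+_{j_a})}{k(i_1,j_1,\dots,i_N,j_N)}.
\end{equation}
The supremum is over all words with a positive numerator, and $\kappa(\mu):=0$ if there are none.
\end{definition}

We will see that $\kappa\le n\gamma/2$, so $\kappa$ is finite.

\begin{theorem}[Exact exponent]\label{th:exp}
Let Assumptions~\ref{as:sys}--\ref{as:av} hold, let $0<\mu<\muav$, and write $\kappa=\kappa(\mu)$. Then
\begin{equation}\label{eq:limit}
\lim_{\e\to0}\frac{\ln(1/\e)}{\alpha^\star(\mu,\e)}=\kappa.
\end{equation}
More precisely, the following hold for every $\eta>0$.

(i) There are $c,\lambda>0$, and for each $\alpha\ge0$ there is $\rho>0$, such that if $0<\e\le ce^{-(\kappa+\eta)\alpha}$ and $u\in\cU(\mu,\alpha)$, then
\begin{equation}\label{eq:ues}
\|\Phi^\e_u(t,s)\|\le\rho e^{-\lambda(t-s)},\qquad\forall\,t\ge s\ge0,
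\end{equation}
and all solutions of system~\eqref{eq:sys} are bounded. If the system is affine, then also
\begin{multline}\label{eq:tube}
|x(t)-\varphi(u(t))|\le\rho e^{-\lambda t}|x(0)-\varphi(u(0))|\\+\rho c_\varphi\int_0^te^{-\lambda(t-s)}\|du(s)\|+\rho\e.
\end{multline}

(ii) If $\eta<\kappa$, there is $\e_0>0$ such that whenever $e^{-(\kappa-\eta)\alpha}\le\e<\e_0$, some periodic piecewise constant $u\in\cU(\mu,\alpha)$ produces an exponentially growing solution of system~\eqref{eq:sys}.
\end{theorem}

Formula~\eqref{eq:kappa} describes the worst input. A burst of size $\alpha$ amplifies block $i$ by about $e^{b_i^-\alpha}$. The input must then slow down until~\eqref{eq:tv} permits another burst, and storing the state in block $j$ during this wait costs a factor of about $e^{-b_j^+\alpha}$. The transfers between blocks along a cycle $\omega$ cost $\e^{k(\omega)}$ in total.

To describe when $\e$ can be chosen independently of $\alpha$, let $\mu_c$ be the supremum of those $\mu\in(0,\muav)$ for which
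\begin{equation}\label{eq:meet}
k(i,j)<\infty\ \Longrightarrow\ \cI_i(\mu)\cap\cI_j(\mu)\ne\emptyset.
\end{equation}
Call the oscillation \emph{rich} if the matrices $\int_0^\theta(H(u,s)-H(u',s))ds$, with $u,u'\in\Gamma$ and $\theta\in[0,1]$, span $\RR^{n\times n}$.

\begin{theorem}[Critical rate]\label{th:rate}
Under Assumptions~\ref{as:sys}--\ref{as:av}, we have $\mu_L\le\mu_c\le\muav$, and the following hold.

(a) If $0<\mu<\mu_c$, then Theorem~\ref{th:exp}(i) holds with its condition on $\e$ replaced by $0<\e\le c$, so $\alpha^\star(\mu,\e)=\infty$ for small $\e$. If $\mu_c<\mu<\muav$, then $\kappa(\mu)>0$.

(b) If $\Gamma$ has at least two points, rich oscillations are open and dense in the supremum norm. For a rich oscillation, $\mu_c=\mu_L$ and $\gamma/2\le\kappa\le n\gamma/2$. If in addition the block form of $\cA$ is diagonal, then $\kappa=\gamma/2$.

(c) Suppose that the system is affine, the oscillation is rich, and $\varphi$ is not constant. In the setting of Theorem~\ref{th:exp}(ii), after reducing $\e_0$, \emph{every} initial state gives an unbounded solution for some $u\in\cU(\mu,\alpha)$.
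\end{theorem}

\begin{remark}
The conclusion of Theorem~\ref{th:exp}(i) is impossible for $\mu>\muav$, because letting $\e\to0$ in~\eqref{eq:ues} would give~\eqref{eq:muav}. Theorem~\ref{th:rate}(c) is specific to a moving equilibrium: starting exactly at $\varphi(u(0))$ offers no protection. The integral in~\eqref{eq:tube} is at most $\alpha+\mu/\lambda$, so~\eqref{eq:tube} is a global tube estimate of the kind obtained in~\cite{tls}.
\end{remark}

\section{PROOF OF THEOREM~\ref{th:exp}}
After some preliminaries, we find inputs that nearly attain $b_i^\pm$. We then prove (i) by expanding the transition matrix over words, and (ii) by turning a word into an input. The limit~\eqref{eq:limit} follows from (i) and (ii) by letting $\eta\to0$.

\subsection{Preliminaries and Change of Coordinates}
By the Cayley--Hamilton theorem, the adjugate of $zI-X$ equals $\sum_{l<n}q_l(z,X)X^l$, where each $q_l$ is a scalar polynomial in $z$ and the entries of $X$. Hence, for $\phi$ holomorphic near the spectrum of $X$,
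\begin{equation}\label{eq:fc}
\phi(X)=\sum_{l<n}\Big(\frac1{2\pi\mathrm{i}}\oint\frac{\phi(z)q_l(z,X)}{\det(zI-X)}dz\Big)X^l.
\end{equation}
Thus $\phi(X)\in\cO$ whenever $X\in\cO$ and $\phi$ is holomorphic near the spectrum of $X(0)$. In particular, $\Pi_i\in\cO$. These projections sum to $I$ and annihilate each other. The block $\pi_j(\Pi_i(0))$ is $I$ for $j=i$ and $0$ otherwise.

Since $\Pi_i\in\cO$ and the trace is cyclic, $k(\omega)$ is invariant under rotation of $\omega$ and does not increase when letters are deleted. Let $\ch(\omega)$ count the indices $a$ with $i_{a+1}\ne i_a$, read cyclically. We claim that
\begin{equation}\label{eq:kch}
k(\omega)\ge\ch(\omega)/n.
\end{equation}
Indeed,~\eqref{eq:k} is the trace of the product of the factors $\Pi_{i_{a+1}}X_a\Pi_{i_a}$. At $\zeta=0$, each factor is block upper triangular, and strictly so if $i_{a+1}\ne i_a$. Conjugate by the block matrix $\diag(I,sI,s^2I,\dots)$ with $s=|\zeta|^{1/n}$. Every factor becomes $O(1)$, and those with $i_{a+1}\ne i_a$ become $O(s)$. This proves~\eqref{eq:kch}.

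The numerator in~\eqref{eq:kappa} also equals $\sum_a(b^-_{i_{a+1}}-b^+_{j_a})$, read cyclically. In both sums, each term is at most $\gamma$ and is negative when its two letters agree. Averaging the two sums gives
\begin{equation}\label{eq:num}
\textstyle\sum_a(b^-_{i_a}-b^+_{j_a})\le\gamma\,\ch(\omega)/2.
\end{equation}
With~\eqref{eq:kch}, this yields $\kappa\le n\gamma/2$.

Let $u$ be piecewise constant. The substitution $x=P_\e(u(t),t/\e)y$ turns $\dot x=A(u,t/\e)x$ into
\begin{equation}\label{eq:y}
\begin{aligned}
\dot y&=A_\zeta(u(t))y&&\text{between jumps},\\
y(t)&=J_\zeta(u(t),u(t^-),\theta_t)y(t^-)&&\text{at jumps},
\end{aligned}
\end{equation}
with $\zeta=\e$ and $\theta_t=t/\e$. We study~\eqref{eq:y} for complex $\zeta$ and arbitrary phases $\theta_t$ that do not depend on $\zeta$. Gronwall's inequality for $Z_\zeta$ gives
\begin{equation}\label{eq:small}
\begin{gathered}
\|A_\zeta-\Aav\|+\|P_\zeta-I\|\le C|\zeta|,\\
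\|J_\zeta(u',u,\theta)-I\|\le C|\zeta||u'-u|.
\end{gathered}
\end{equation}

Define the measure $\nu:=dt+\|du\|$ and the \emph{excess}
$$
\delta(s,t):=\int_s^t\|du\|-\mu(t-s).
$$
For a bounded matrix function $G$, let $\Psi_G(t,s)$ be the transition matrix of $dy=G(t)y(t^-)\nu(dt)$. System~\eqref{eq:y} has this form, with $G_\zeta(t)=A_\zeta(u(t))$ between jumps and $G_\zeta(t)=(J_\zeta-I)/|u(t)-u(t^-)|$ at jumps. For $b\ge0$ and $\sigma>0$, a family of such systems has \emph{type} $(b,\sigma)$ if, with one constant $C$,
$$
\|\Psi_G(t,s)\|\le Ce^{-\sigma\nu(s,t]+b\delta(s,t)},\qquad\forall\,t\ge s\ge0.
$$
Since jumps are bounded by $\diam\Gamma$, we can enlarge $C$ so that $\Psi_G(t^-,s)$ obeys the same bound.

\begin{lemma}[Perturbations and cascades]\label{lem:pert}
Let $G=D+E$, where the family $D$ has type $(b,\sigma)$. Then $G$ has type $(b,\sigma/2)$ in each of the following cases: (a) $\sup\|E\|$ is small enough, depending only on $C$ and $\sigma$; (b) $E$ is uniformly bounded and, in a fixed basis, $D$ is block diagonal and $E$ is strictly block upper triangular.
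\end{lemma}

\emph{Proof:} Iterating the variation of constants formula gives
\begin{multline}\label{eq:dyson}
\Psi_G(t,s)=\sum_{N\ge0}\int\Psi_D(t,t_N)E(t_N)\Psi_D(t_N^-,t_{N-1})\\\cdots E(t_1)\Psi_D(t_1^-,s)\,d\nu^N.
\end{multline}
The domain $s<t_1<\dots<t_N\le t$ has measure at most $\nu(s,t]^N/N!$. So the $N$th term is at most the bound for $\Psi_D(t,s)$ times $(C\sup\|E\|\,\nu(s,t])^N/N!$. In case (a), sum the series. In case (b), the terms with $N\ge n$ vanish. \hfill$\blacksquare$

\subsection{Extremal Inputs of the Average System}
Each $\Lambda_i$ is bounded, nonincreasing, and convex, hence continuous on $(0,\infty)$. Therefore $\cI_i(\mu)$ is a bounded open interval, possibly empty. If $b\in\cI_i(\mu)$, then $\Lambda_i(b-\sigma)<-b\mu-\sigma$ for small $\sigma>0$, and so
\begin{equation}\label{eq:type}
\dot z=\pi_i(\Aav(u))z\ \text{ has type }(b,\sigma).
\end{equation}

A \emph{segment} $v$ is a piecewise constant input on an interval $[0,\tau(v))$. Let $\delta(v)$ be the excess of its periodic extension over one period. Let $g_i(v)$ be the logarithm of the spectral radius of $\pi_i(\Phi^0_v(\tau(v),0))$.

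\begin{lemma}[Extremal segments]\label{lem:seg}
Let $0<\mu<\muav$. Then $\cI_i(\mu)\ne\emptyset$. For every $b>0$ outside $[b_i^-,b_i^+]$, some segment satisfies $g_i(v)>b\delta(v)$. It has $\delta(v)>0$ if $b<b_i^-$, and $\delta(v)<0$ if $b>b_i^+$.
\end{lemma}

\emph{Proof:} Write $M_v:=\pi_i(\Phi^0_v(\tau(v),0))$. The span of these matrices is an algebra. Being closed, it contains $I$ and all $\pi_i(\Aav(u))$, so it is $\CC^{n_i\times n_i}$ by~\eqref{eq:dens}. Fix finitely many segments, called links, whose matrices span it. For nonzero $X,Y$, the traces $\tr(M_lXM_{l'}Y)$ cannot vanish for all links $l,l'$. By compactness,
\begin{equation}\label{eq:link}
\|X\|\|Y\|\le C\max_{l,l'}|\tr(M_lXM_{l'}Y)|.
\end{equation}
Inserting two links changes $\tau$ and $\delta$ by bounded amounts. We obtain, for $b\ge0$,
\begin{equation}\label{eq:bw}
\Lambda_i(b)+b\mu=\sup_v\frac{g_i(v)-b\delta(v)}{\tau(v)}.
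\end{equation}
Here ``$\ge$'' follows by repeating $v$. For ``$\le$'', use~\eqref{eq:link} with $Y=I$ and bound the trace by $n$ times the spectral radius.

Take $\lambda_0$ from~\eqref{eq:muav} and put $\tilde g:=g_i+\lambda_0\tau$. If $\delta(v)\le0$, the periodic extension of $v$ lies in some $\cU(\mu,\alpha)$, so $\tilde g(v)\le0$. Constant segments have $\delta<0$. Thus
$$
b_0:=\inf\{\tilde g(v)/\delta(v):\delta(v)<0\}\in[0,\infty),
$$
and $\tilde g(v)\le b_0\delta(v)$ whenever $\delta(v)\le0$.

Suppose that this inequality fails for some $v_1$ with $\delta(v_1)>0$. Choose $v_2$ with $\delta(v_2)<0$ and $\tilde g(v_2)/\delta(v_2)<\tilde g(v_1)/\delta(v_1)$. There are then positive integers $N_1,N_2$ with
$$
N_1\delta(v_1)+N_2\delta(v_2)<0<N_1\tilde g(v_1)+N_2\tilde g(v_2).
$$
Apply~\eqref{eq:link} to $M_{v_1}^{KN_1}$ and $M_{v_2}^{KN_2}$. For large $K$, it gives a segment with $\delta<0<\tilde g$, which is impossible. So $\tilde g\le b_0\delta$ for all segments. By~\eqref{eq:bw}, $\Lambda_i(b_0)+b_0\mu\le-\lambda_0$, and hence $b_1:=b_0+\lambda_0/(2\mu)$ belongs to $\cI_i(\mu)$.

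For $b>0$ outside $[b_i^-,b_i^+]$, convexity gives $\Lambda_i(b)+b\mu>0$. By~\eqref{eq:bw} at $b$ and at $b_1$, some $v$ satisfies $b\delta(v)<g_i(v)<b_1\delta(v)$. This also fixes the sign of $\delta(v)$. \hfill$\blacksquare$

\subsection{Stability below the Critical Burst Size}\label{sec:stab}
Until the last paragraph of this subsection, $u\in\cU(\mu,\alpha)$ is piecewise constant.

\emph{Step 1: Single blocks.} Let $D_\zeta:=\sum_i\Pi_iG_\zeta\Pi_i$ and $\Psi^i:=\Psi_{D_\zeta}\Pi_i=\Pi_i\Psi_{D_\zeta}$. As a function of $\zeta$, each $\Psi^i(t,s)$ belongs to $\cO$ and is holomorphic on a fixed disc. We claim that for each $b\in\cI_i(\mu)$ there are $\sigma,\zeta_1>0$ with
\begin{equation}\label{eq:block}
\|\Psi^i(t,s)\|\le Ce^{-\sigma\nu(s,t]+b\delta(s,t)},\qquad|\zeta|\le\zeta_1.
\end{equation}
To see this, let $D^i_\zeta$ equal $\Pi_iG_\zeta\Pi_i$ at jumps and $\Pi_iG_\zeta\Pi_i-(b\mu+1)(I-\Pi_i)$ elsewhere. Then $\Psi^i=\Psi_{D^i_\zeta}\Pi_i$. At $\zeta=0$, this system has no jumps and is block triangular. Each diagonal block is equivalent to $\pi_i(\Aav(u))$ or equals $-(b\mu+1)I$. By~\eqref{eq:type} and Lemma~\ref{lem:pert}(b), it has type $(b,\sigma')$ for some $\sigma'>0$. Since $\|D^i_\zeta-D^i_0\|\le C|\zeta|$ by~\eqref{eq:small}, Lemma~\ref{lem:pert}(a) gives~\eqref{eq:block}.

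For each $i$, select two weights of block $i$, one below $b_i^-+\eta/n$ and one above $b_i^+-\eta/n$. Fix $\sigma$ and $\zeta_1$ that serve all the selected weights, with $\zeta_1$ smaller than the radius of the disc of holomorphy.

\emph{Step 2: Expansion over words.} Apply~\eqref{eq:dyson} with $D=D_\zeta$ and $E=\sum_{i\ne j}\Pi_jG_\zeta\Pi_i$. The $N$th integrand is the sum, over words $\omega=(i_0,\dots,i_N)$ with distinct consecutive letters, of
$$
F_\omega:=\Psi^{i_N}(t,t_N)G_\zeta(t_N)\cdots G_\zeta(t_1)\Psi^{i_0}(t_1^-,s).
$$
Let $B$ be any finite product of the generators of $\cO$. Then $\tr(BF_\omega)$ vanishes at $\zeta=0$ to order at least $k(\omega)$, and it vanishes identically if $k(\omega)=\infty$. For $k(\omega)<\infty$ and $0\le\e\le\zeta_1$, the Schwarz lemma and~\eqref{eq:block} give
\begin{equation}\label{eq:schwarz}
|\tr(BF_\omega)(\e)|\le C_BC^{N}(\e/\zeta_1)^{k(\omega)}e^{-\sigma\nu(s,t]+S}.
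\end{equation}
Here $S:=\sum_{a=0}^N\beta_a\delta(t_a,t_{a+1})$, with $t_0:=s$ and $t_{N+1}:=t$, and $\beta_a$ is any selected weight of block $i_a$.

\emph{Step 3: Level crossings.} Define the backlog $q(t):=\sup_{0\le s\le t}\delta(s,t)\in[0,\alpha]$ and put $q_a:=q(t_a)$. Since $\delta$ is additive, $\delta(t_a,t_{a+1})\le q_{a+1}-q_a$. Take for $\beta_a$ the weight near $b_{i_a}^-$ if $q_{a+1}\ge q_a$, and the weight near $b_{i_a}^+$ otherwise. Then
$$
S\le\int_0^\alpha\sum_{a=0}^N\beta_a\big(\mathbf 1_{q_{a+1}>h}-\mathbf 1_{q_a>h}\big)dh.
$$
For fixed $h$, the nonzero terms alternate in sign. Pair each positive term with the next negative one. An unpaired first term is negative, and an unpaired last term is at most $\bar b:=\max_ib_i^+$. The letters of the paired terms form a subword $\omega'$ of $\omega$. By~\eqref{eq:kappa} and $k(\omega')\le k(\omega)$, these terms sum to at most $\kappa k(\omega)+(N+1)\eta/n$. Since $N\le nk(\omega)$ by~\eqref{eq:kch},
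\begin{equation}\label{eq:S}
S\le(\kappa+\eta)\alpha\,k(\omega)+(\bar b+\eta)\alpha.
\end{equation}

Let $\e\le ce^{-(\kappa+\eta)\alpha}$ with $c\le\zeta_1$. Then
\begin{equation}\label{eq:geom}
(\e/\zeta_1)^{k(\omega)}e^S\le(c/\zeta_1)^{N/n}e^{(\bar b+\eta)\alpha}.
\end{equation}
There are at most $n^{N+1}$ words of length $N+1$. With $C$ from~\eqref{eq:schwarz}, choose $c$ so that $nC(c/\zeta_1)^{1/n}\le\sigma/2$. This choice does not involve $B$ or $\alpha$. Integrating~\eqref{eq:schwarz} and summing, we get
\begin{equation}\label{eq:trace}
|\tr(B(\e)\Psi_{G_\e}(t,s))|\le C_{B,\alpha}\,e^{-\sigma\nu(s,t]/2}.
\end{equation}

\emph{Step 4: From traces to norms.} Fix $\e\in[0,ce^{-(\kappa+\eta)\alpha}]$. The matrices $B(\e)$ span an algebra $\cA_\e$ that contains $G_\e(t)$ and $\Psi_{G_\e}(t,s)$. Put $\cA_\e$ in block triangular form with irreducible diagonal blocks. By the density theorem, each entry of each diagonal block is a functional $X\mapsto\tr(YX)$ with $Y\in\cA_\e$. So~\eqref{eq:trace} shows that the block diagonal part of $G_\e$ has type $(0,\sigma/2)$, over the inputs under consideration and all phases. By Lemma~\ref{lem:pert}(b), $G_\e$ has type $(0,\sigma/4)$, with a constant that depends on $\alpha$ and $\e$.

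By Cauchy's estimates, $G_\zeta(t)$ is uniformly Lipschitz in $\zeta$. Lemma~\ref{lem:pert}(a) therefore gives type $(0,\sigma/8)$ with one constant on a neighborhood of $\e$. By compactness, one constant serves the whole interval $[0,ce^{-(\kappa+\eta)\alpha}]$. As $P_\e$ and $P_\e^{-1}$ are bounded,~\eqref{eq:ues} follows with $\lambda=\sigma/8$.

\emph{Step 5: System~\eqref{eq:sys}.} In the affine case, define
$$
w(u,\theta):=\int_0^\theta\big(A(u,s)\varphi(u)+r(u,s)\big)ds.
$$
This function is periodic in $\theta$, bounded, and Lipschitz in $u$. The error $z:=x-\varphi(u)-\e w(u,t/\e)$ satisfies $\dot z=Az+\e Aw$ between jumps. Its jumps are at most $(c_\varphi+C\e)|u(t)-u(t^-)|$. Moreover,
$$
\int_0^te^{-\lambda(t-s)}\|du(s)\|\le\int_0^\infty\lambda e^{-\lambda\xi}(\mu\xi+\alpha)d\xi=\alpha+\frac\mu\lambda.
$$
Variation of constants now gives~\eqref{eq:tube}, after enlarging $\rho$.

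For a general $u\in\cU(\mu,\alpha)$, the sampled inputs $s\mapsto u(h\lfloor s/h\rfloor)$ lie in $\cU(\mu,\alpha+1)$ when $h\le1/\mu$. They converge to $u$ almost everywhere as $h\to0$. Reduce $c$ by the factor $e^{-(\kappa+\eta)}$ and pass to the limit along $h=t/N$. This extends~\eqref{eq:ues} and~\eqref{eq:tube} to $u$. Finally, Assumption~\ref{as:sys} gives $|r|\le\frac\lambda{2\rho}|x|+C_\alpha$. With~\eqref{eq:ues} and Gronwall's inequality, all solutions of system~\eqref{eq:sys} are bounded. This proves (i).

\subsection{Instability above the Critical Burst Size}\label{sec:inst}
The trace~\eqref{eq:k} may be as small as a high power of $\e$, so it cannot be approximated with errors of order $\e$. We express it exactly through transition matrices.

Call a matrix function $R(\e)$, defined for small $\e>0$, \emph{realizable} if it has two properties. First, it converges to an element of $\cA$ as $\e\to0$. Second, it is the matrix $\Phi^\e_v(\tau(v),0)$ of a segment $v$, depending on $\e$, whose length is a multiple of $\e$ and whose number of pieces is bounded. We allow the empty segment, with matrix $I$. Products of realizable functions are realizable, by concatenation.

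Let $\cT$ be the algebra of finite linear combinations of realizable functions, with scalar coefficients that converge as $\e\to0$. Each $Y\in\cT$ has a limit $Y(0)\in\cA$. By~\eqref{eq:fc}, $\phi(Y)\in\cT$ for $\phi$ holomorphic near the spectrum of $Y(0)$.

To \emph{round} a fixed segment $v$, increase the length of each piece to the next multiple of $\e$. The resulting matrix has the form $\prod_ae^{\tau_a^\e A_\e(u_a)}$ and tends to $\Phi^0_v(\tau(v),0)$, so it is realizable. Rounding a short constant segment and taking the logarithm shows that $A_\e(u)\in\cT$. The input equal to $u$ on $[0,\theta\e)$ and to $u'$ on $[\theta\e,\e)$ has the realizable matrix
\begin{equation}\label{eq:oneper}
e^{(1-\theta)\e A_\e(u')}J_\e(u',u,\theta)e^{\theta\e A_\e(u)}.
\end{equation}
Hence $J_\e(u',u,\theta)\in\cT$. It follows that $\cO\subset\cT$, on restriction to $\zeta=\e$.

\begin{lemma}[Projections from repeated segments]\label{lem:proj}
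Let $M(\e)$ be the matrix of a rounded segment $v$, and let $g<g_i(v)$. There are finitely many realizable $R_l,R_l'$ such that, for all small $\e$ and all integers $K\ge0$,
$$
\Pi_i=\sum_lc_l(\e,K)\,R_lM^KR_l',\qquad|c_l(\e,K)|\le Ce^{-gK},
$$
with $C$ independent of $K$.
\end{lemma}

\emph{Proof:} Let $z_0$ be an eigenvalue of $\pi_i(M(0))$ of largest modulus. Take a closed disc around $z_0$ that lies in $\{|z|>e^g\}$ and contains no other eigenvalue of $M(0)$. Let $Q\in\cT$ be the spectral projection of $M$ for this disc. Then $\pi_i(Q(0))\ne0$.

A full matrix algebra has no proper nonzero two-sided ideal. So by~\eqref{eq:dens}, there is a finite sum $Y=\sum_lY_lQY_l'$, with $Y_l,Y_l'\in\cO$, such that $\pi_i(Y(0))=I$. Put $U:=\Pi_iY\Pi_i+I-\Pi_i$. All diagonal blocks of $U(0)$ are identities, so $U^{-1}\in\cT$. From $U\Pi_i=\Pi_iY\Pi_i$ we get
$$
\Pi_i=\sum_l(U^{-1}\Pi_iY_l)\,Q\,(Y_l'\Pi_i).
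$$
Expand the factors in parentheses into realizable functions. Finally, $Q=\phi_K(M)M^K$, where $\phi_K(z)=z^{-K}$ near the disc and $\phi_K=0$ near the other eigenvalues. By~\eqref{eq:fc}, $\phi_K(M)$ is a combination of $I,M,\dots,M^{n-1}$ with coefficients bounded by $Ce^{-gK}$. \hfill$\blacksquare$

Let $0<\eta<\kappa$. Choose a word $(i_1,j_1,\dots,i_N,j_N)$ whose ratio in~\eqref{eq:kappa} exceeds $\kappa-\eta$. Deleting a pair with $b^-_{i_a}=0$ only increases the ratio, so we may assume that all $b^-_{i_a}>0$. The order $k$ of this word is finite and positive. Choose $0<\beta_a<b^-_{i_a}$, $\beta_a'>b^+_{j_a}$, and $\kappa'$ such that
$$
\kappa-\eta<\kappa'<\ell/k,\qquad\ell:=\textstyle\sum_a(\beta_a-\beta_a').
$$
Lemma~\ref{lem:seg} provides segments $v_a,v_a'$ with
\begin{align*}
\delta(v_a)&>0,& g_{i_a}(v_a)&>\beta_a\delta(v_a),\\
\delta(v_a')&<0,& g_{j_a}(v_a')&>\beta_a'\delta(v_a').
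\end{align*}

Take a trace~\eqref{eq:k} for this word that has order exactly $k$. Replace $\Pi_{i_a}$ using Lemma~\ref{lem:proj} with the segment $v_a$, the number $g=\beta_a\delta(v_a)$, and a power $K_a$. Replace $\Pi_{j_a}$ in the same way, with $v_a'$, $g=\beta_a'\delta(v_a')$, and a power $K_a'$. Expand the remaining factors into realizable functions.

The trace becomes a combination of a fixed number of traces $\tr\mathcal M$. After a cyclic shift, each $\mathcal M$ is the transition matrix of a segment made of $N$ \emph{stages}. Stage $a$ consists of $K_a$ rounded copies of $v_a$, a connecting segment, $K_a'$ rounded copies of $v_a'$, and another connecting segment. The connecting segments have a bounded number of pieces, whatever the powers are. Let $h_0$ bound the variation of any two of them plus $4\diam\Gamma$, and set
$$
h:=\frac{\ln(1/\e)}{\kappa'},\quad K_a:=\Big\lfloor\frac h{\delta(v_a)}\Big\rfloor,\quad K_a':=\Big\lceil\frac{h+h_0}{|\delta(v_a')|}\Big\rceil.
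$$
The coefficients of the combination are then at most $Ce^{-\ell h}$. Hence one of the matrices satisfies
$$
|\tr\mathcal M|\ge C^{-1}\e^ke^{\ell h}=C^{-1}\e^{k-\ell/\kappa'}.
$$
For small $\e$ this exceeds $n$, so $\mathcal M$ has spectral radius greater than $1$. Let $u$ be the periodic extension of its segment.

We check~\eqref{eq:tv}. Rounding does not increase the excess. In each stage, the copies of $v_a$ contribute at most $h$, those of $v_a'$ at most $-(h+h_0)$, and the connections at most $h_0$. A partial copy contributes at most $C$. So the excess is at most $0$ on a complete stage, at most $C$ on a final part of a stage, and at most $h+C$ on any part of a stage. An interval not contained in one stage consists of a final part, complete stages, and an initial part. Thus $u\in\cU(\mu,h+2C)$. If $\e\ge e^{-(\kappa-\eta)\alpha}$, then
\begin{equation}\label{eq:spare}
\alpha-h\ge\Big(\frac1{\kappa-\eta}-\frac1{\kappa'}\Big)\ln\frac1\e\to\infty\quad\text{as }\e\to0.
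\end{equation}
Therefore $u\in\cU(\mu,\alpha)$ for small $\e$.

The period of $u$ is a multiple of $\e$, so system~\eqref{eq:sys} with this input is periodic. By Assumption~\ref{as:sys}, its period map is $x\mapsto\mathcal Mx+o(|x|)$. Split $x=x_++x_-$ according to the eigenvalues of $\mathcal M$ of modulus greater than $1$ and at most $1$. In adapted norms, $|\mathcal Mx_+|\ge m_+|x_+|$ and $|\mathcal Mx_-|\le m_-|x_-|$, with $m_+>m_->1$. For large $L$, the period map preserves the set $\{|x_+|\ge\max(|x_-|,L)\}$ and multiplies $|x_+|$ there by at least $(m_++m_-)/2$. This proves (ii).

\section{PROOF OF THEOREM~\ref{th:rate}}
We first show that
\begin{equation}\label{eq:muL}
\mu_L=\sup\{\mu>0:\textstyle\bigcap_i\cI_i(\mu)\ne\emptyset\}.
\end{equation}
If~\eqref{eq:W} holds, then $\Lambda_i(b)\le-a$ for all $i$, so $b$ is a common weight for every $\mu<a/b$. Conversely, let $b$ be a common weight at rate $\mu$. By~\eqref{eq:type} and Lemma~\ref{lem:pert}(b), there is $a>b\mu$ such that $\|\Phi^0_v(t,0)\|\le Ce^{-at+b\int_0^t\|dv\|}$ for all piecewise constant $v$. Following the usual converse construction (compare~\cite{wirth,dt}), set
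$$
W(z,u):=\sup_{t\ge0,\,v}e^{at-b|v(0)-u|-b\int_0^t\|dv\|}|\Phi^0_v(t,0)z|.
$$
Then $|z|\le W\le C|z|$. The first inequality in~\eqref{eq:W} follows by prefixing $v$ with the constant input $u$, and the second from the triangle inequality. This proves~\eqref{eq:muL}, and hence $\mu_L\le\mu_c\le\muav$.

\emph{Part (a).} The intervals $\cI_i(\mu)$ grow as $\mu$ decreases, so~\eqref{eq:meet} holds for $\mu<\mu_c$. If $k(\omega)<\infty$, then $k(i,j)<\infty$ for any two distinct letters of $\omega$. The intervals of these letters meet pairwise, so they have a common point. In Step~1 of Section~\ref{sec:stab}, select one common weight for each set of blocks that has one. In Step~2, let all $\beta_a$ equal the common weight $\beta$ of the letters of $\omega$. Then $S=\beta\delta(s,t)\le\bar b\alpha$ replaces~\eqref{eq:S}. So~\eqref{eq:geom} holds for all $\e\le c$, and the rest of that proof applies on $[0,c]$.

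Now suppose that $\mu<\muav$ and $\kappa(\mu)=0$. If $k(i,j)<\infty$, then $b_i^-\le b_j^+$ and $b_j^-\le b_i^+$. Thus $b:=\min(b_i^+,b_j^+)>0$ lies in the closures of both intervals. By continuity, $\Lambda_i(b)$ and $\Lambda_j(b)$ are at most $-b\mu$, so $b\in\cI_i(\mu')\cap\cI_j(\mu')$ for all $0<\mu'<\mu$. Hence $\mu\le\mu_c$.

\emph{Part (b).} Richness means that some determinant formed from $n^2$ of the integrals is nonzero, which is an open condition. Let $E_1,\dots,E_{n^2}$ be a basis of $\RR^{n\times n}$, and let $u_0\in\Gamma$. The oscillation $H_1:=|u-u_0|\sum_lE_l\cos2\pi l\theta$ is rich. The corresponding determinant for $H+sH_1$ is a nonzero polynomial in $s$, which proves density.

Expanding the Floquet data gives
\begin{equation}\label{eq:J1}
J_\zeta(u',u,\theta)=I+\zeta\int_0^\theta(H(u,s)-H(u',s))ds+O(\zeta^2).
\end{equation}
For a rich oscillation, $n^2$ of the functions $(J_\zeta-I)/\zeta$ therefore form a basis for every small $\zeta$. By Cramer's rule, $\zeta E\in\cO$ for every constant matrix $E$. Choosing $E,E'$ with $\tr(E\Pi_j(0)E'\Pi_i(0))\ne0$ shows that $k(i,j)\le2$ for all $i,j$. So $\kappa\ge\gamma/2$. Condition~\eqref{eq:meet} now says that all the intervals have a common point, and~\eqref{eq:muL} gives $\mu_c=\mu_L$.

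If $\cA$ is block diagonal, then $\Pi_jX\Pi_i$ vanishes at $\zeta=0$ for $i\ne j$ and $X\in\cO$. Thus $k\ge\ch$, and~\eqref{eq:num} gives $\kappa\le\gamma/2$. This last bound does not use richness.

\emph{Part (c).} For the periodic input of Section~\ref{sec:inst}, the initial states with bounded solutions form a set $\mathcal S$ that is empty or a proper affine subspace. Consider the affine maps produced by inputs of length $\e$ with at most one jump. Let $L_j$ be the affine hull of the points reached from $x(0)$ by at most $j$ of these maps. This increasing sequence is constant once two consecutive terms agree, so $L_n$ is invariant under all the maps.

The direction space of $L_n$ is invariant under the matrices~\eqref{eq:oneper}. Taking $u'=u$ and a logarithm shows that it is invariant under $A_\e(u)$, and hence under every $J_\e$. By richness and~\eqref{eq:J1}, it is $\{0\}$ or $\RR^n$ when $\e$ is small. In the first case, $x(0)$ is fixed by the period map of every constant input $u$. That map has a unique fixed point, equal to $\varphi(u)+O(\e)$. Since $\varphi$ is not constant, this case is excluded for small $\e$.

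So $L_n=\RR^n$, and at most $n$ of the maps take $x(0)$ out of $\mathcal S$. Follow them by the periodic input. The added variation is at most $2n\diam\Gamma$, which~\eqref{eq:spare} accommodates. This completes the proof.

\section{ILLUSTRATION: SWITCHED SYSTEM}
We take the two average matrices from the example in~\cite{tls} and add one slowly decaying state. Let $\Gamma=\{0,1\}$, $\varrho=10/3$, and
$$
\hat A_0=\begin{pmatrix}-0.3&-2\varrho\\2/\varrho&-0.3\end{pmatrix},\qquad
\hat A_1=\begin{pmatrix}-0.3&-2/\varrho\\2\varrho&-0.3\end{pmatrix}.
$$
Put $\Aav(u)=\diag(\hat A_u,-0.03)$ and $\varphi(u)=(2u-1,0,0)$. With the fast switching signal $u_f(\theta)=\operatorname{sign}\cos2\pi\theta$, consider
\begin{equation}\label{eq:ex}
\dot x=\big(\Aav(u)+u_f(t/\e)B_u\big)(x-\varphi(u)).
\end{equation}
The matrices $\hat A_0,\hat A_1$ have no common eigenvector. So there are two blocks, planar and scalar, and $\Pi_1(0),\Pi_2(0)$ are the coordinate projections.

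The scalar block has $\cI_2(\mu)=(0,0.03/\mu)$. In the planar block, the norms $(z_1^2/\varrho+\varrho z_2^2)^{1/2}$ and $(\varrho z_1^2+z_2^2/\varrho)^{1/2}$ decay at rate $0.3$ in modes $0$ and $1$. They differ by a factor of at most $\varrho$. Hence $\muav\ge0.3/\ln\varrho>0.249$. Spending time $\pi/4$ in each mode gives a segment with $g_1=2\ln\varrho-0.15\pi$ and $\delta=2-\mu\pi/2$. These two facts and~\eqref{eq:bw} show that, for $\mu\le0.249$,
$$
\frac{\ln\varrho-0.075\pi}{1-\mu\pi/4}\le b_1^-\le\ln\varrho.
$$
In particular, $\gamma(0.031)>0$ and $0.998\le\gamma(0.2)\le1.054$.

Let $E_{ij}$ be the matrix units and $B:=E_{13}+E_{31}$. We compare three oscillations with this same average system.

\emph{Oscillation in one mode: $B_u=uB$.} By~\eqref{eq:J1}, $J:=J_\zeta(0,1,1/4)=I+\zeta B/4+O(\zeta^2)$. Therefore
$$
\tr\big((J-I)\Pi_2(J-I)\Pi_1\big)=\zeta^2/16+O(\zeta^3).
$$
Since $\cA$ is block diagonal, $k(1,2)=2$ and $\kappa=\gamma/2$.

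\emph{The same oscillation in both modes: $B_u=B$.} Let $S_1(\theta):=\int_0^\theta u_f$ and $S_2(\theta):=\int_0^\theta S_1$, both of which are periodic. Substituting $Z_\zeta=e^{\zeta S_1B}\tilde Z$ gives
$$
\tilde Z=e^{\zeta\theta\Aav}+\zeta^2S_2(\theta)[\Aav,B]+O(\zeta^3),
$$
where $[\cdot,\cdot]$ is the commutator. Hence $A_\zeta=\Aav+O(\zeta^2)$ and
$$
J_\zeta(u',u,\theta)=I+\zeta^2S_2(\theta)[\Aav(u)-\Aav(u'),B]+O(\zeta^3).
$$
Modulo $\zeta^2$, every element of $\cO$ is block diagonal and the idempotents $\Pi_i$ are constant. So $k\ge2\ch$. For $u\ne u'$, the last commutator is a nonzero multiple of $E_{23}-E_{32}$, and the trace used in the first case has order exactly $4$. Thus $k(1,2)=4$, and~\eqref{eq:num} gives $\kappa=\gamma/4$.

\emph{One-way coupling: $B_u=uE_{13}$.} Now $\cO$ is block triangular for all $\zeta$, and the diagonal blocks of $\Pi_i$ are constant. So $k(1,2)=\infty$ and $\mu_c=\muav$.

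The average system has bounded solutions for every chatter bound once the average dwell time is at least $4.02$. In the third case, system~\eqref{eq:ex} inherits this property for all small $\e$. In the first two cases $\mu_c\le0.031$, so for every small $\e$, even an average dwell time of $32$ admits unbounded solutions for some chatter bound. At average dwell time $5$, the ratio $\alpha^\star/\ln(1/\e)$ converges to a number in $[1.89,2.01]$ in the first case, and to exactly twice that number in the second.

\section{CONCLUSION}
For asymptotically linear slow-fast systems with a periodic fast variation and rates $0<\mu<\muav$, we found the exact exponent relating the fast period to the critical burst size. The exponent compares the gaps between the weights of the blocks of the average system with the orders at which the oscillation couples those blocks. For rich oscillations, the Lyapunov rate separates the rates at which one frequency serves all bursts from those at which the frequency must grow exponentially with the burst size.

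Two questions remain open:
\begin{itemize}
\item The proof relies on a linear part at infinity, so it does not cover the full nonlinear class of~\cite{tls};
\item The coupling orders rely on holomorphic dependence of the Floquet data on $\e$. A non-periodic fast variation would need a substitute.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{gao} X.~Gao, D.~Liberzon, J.~Liu, and T.~Ba\c{s}ar, ``Unified stability criteria for slowly time-varying and switched linear systems,'' \emph{Automatica}, vol.~96, pp.~110--120, 2018.
\bibitem{hm} J.~P. Hespanha and A.~S. Morse, ``Stability of switched systems with average dwell-time,'' in \emph{Proc. 38th IEEE Conf. Decision and Control}, 1999, pp.~2655--2660.
\bibitem{tls} G.~Q.~B. Tran, D.~Liberzon, and H.~Shim, ``Stability of slow-fast nonlinear dynamics: Moving equilibrium case,'' arXiv:2609.23851, 2026.
\bibitem{ls} D.~Liberzon and H.~Shim, ``Stability of linear systems with slow and fast time variation and switching: General case,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol.~58, art.~101626, 2025.
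\bibitem{prs} M.~Porfiri, D.~G. Roberson, and D.~J. Stilwell, ``Fast switching analysis of linear switched systems using exponential splitting,'' \emph{SIAM J. Control Optim.}, vol.~47, pp.~2582--2597, 2008.
\bibitem{fz} E.~Fridman and J.~Zhang, ``Averaging of linear systems with almost periodic coefficients: A time-delay approach,'' \emph{Automatica}, vol.~122, art.~109287, 2020.
\bibitem{mc} D.~Mallik and N.~Chopra, ``Commutator-driven stability bounds for periodic switching,'' arXiv:2607.05829, 2026.
\bibitem{wirth} F.~Wirth, ``A converse Lyapunov theorem for linear parameter-varying and linear switching systems,'' \emph{SIAM J. Control Optim.}, vol.~44, pp.~210--239, 2005.
\bibitem{dt} M.~Della Rossa and A.~Tanwani, ``Converse Lyapunov results for stability of switched systems with average dwell-time,'' arXiv:2405.03560, 2024.
\bibitem{mill} V.~M. Millionshchikov, ``A proof of attainability of the central exponents of linear systems,'' \emph{Siberian Math. J.}, vol.~10, pp.~69--73, 1969.
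\bibitem{cms} Y.~Chitour, P.~Mason, and M.~Sigalotti, ``On the marginal instability of linear switched systems,'' \emph{Systems Control Lett.}, vol.~61, pp.~747--757, 2012.
\bibitem{bw} M.~A. Berger and Y.~Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra Appl.}, vol.~166, pp.~21--27, 1992.
\bibitem{feng} D.-J. Feng, ``Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices,'' \emph{Israel J. Math.}, vol.~170, pp.~355--394, 2009.
\bibitem{cruz} R.~L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inform. Theory}, vol.~37, pp.~114--131, 1991.
\bibitem{etingof} P.~Etingof \emph{et al.}, \emph{Introduction to Representation Theory}. Providence, RI: American Mathematical Society, 2011.
\end{thebibliography}
\end{document}
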